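# Action-Level Behavior Policies Set the Convergence Rate of Tabular Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling actions from the variance-optimal behavior policy is known to improve the constant in policy gradient bounds. We ask whether it can change the rate. We study one-sample policy gradient with a tabular softmax policy in a finite discounted MDP, with a full-support initial distribution and a Monte Carlo return shifted to be positive. From every initialization, any step sizes that are bounded below and keep the updates bounded give almost sure convergence to the optimal value, provided the importance weights are bounded. The behavior policy sets the rate through the step sizes it permits. If the optimal policy is unique, then with a matching step-size rule the suboptimality after $N$ rollouts is almost surely $N^{-1+o(1)}$ for on-policy sampling, $N^{-\tau+o(1)}$ for sampling at temperature $\tau\ge1$, and $e^{-\lambda N+o(N)}$, with $\lambda$ explicit, for variance-optimal sampling. With several optimal policies, variance-optimal sampling still beats every polynomial rate. No update rule that converges on all instances can uniformly improve the first two exponents. For one-step problems with a unique best action we also prove finite-time bounds, with a burn-in that is polynomial in the initial logits.

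## 1 Introduction

Softmax policy gradient (PG) behaves very differently with exact and with sampled gradients. With exact gradients, a constant step size gives suboptimality $\Theta(1/N)$ [Mei et al., 2020], and normalizing the gradient gives linear convergence [Mei et al., 2021a]. With one on-policy sample per update, the same normalization converges to a wrong action with positive probability [Mei et al., 2021b]. The cause is a *scale mismatch*. Near a deterministic policy the gradient is tiny, but a rarely sampled action still produces an estimate of order one. A step large enough for the former is far too large for the latter.

Huang et al. [2026] proposed *Action-Level Behavior Policy Optimization* (AL-BPO). It keeps the states on-policy and draws one action per rollout from the proposal that minimizes the variance of the gradient estimate. Their analysis improves the constant in the $O(1/\sqrt N)$ stationarity bound for general policies and leaves the rate unchanged.

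We show that for tabular softmax policies the gain is exponential. The variance-optimal proposal makes every sample as small as the policy's remaining indecision, which removes the scale mismatch. The step size can then grow as the policy sharpens, and global convergence survives. The algorithm remains stochastic gradient ascent on the expected return, with a scalar step size and one rollout per update. It needs no critic, regularizer, preconditioner, or knowledge of value gaps.

Exponential accuracy from off-policy exploration is familiar from best-arm identification [Bubeck et al., 2011]. The difficulty here is to obtain it from the gradient dynamics themselves. The noise in the logits never decays, the objective can decrease in expectation, and each state's action values move with the policy at every other state.

**Contributions** All results concern finite MDPs with a full-support initial distribution. The convergence guarantees are for tabular softmax policies and bounded return estimates that have a uniformly positive chance of exceeding a positive constant.

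**(1) Global convergence with large steps.** If the step sizes are bounded below, and the importance weights and updates are bounded, then PG converges almost surely to the optimal value (Theorem 2). This includes on-policy sampling with any constant step size in discounted MDPs, and it tolerates a small persistent critic bias.

**(2) Exact rates.** With unbiased returns and a unique optimal policy, we determine the almost sure rate for each behavior policy in a natural scale (Theorem 3). AL-BPO converges linearly for every value of the step-size parameter. The polynomial exponents for on-policy and tempered sampling are limits of those samplers, whatever the update rule (Proposition 4).

**(3) Finite-time recovery.** In one-step problems with a unique best action, AL-BPO recovers from initial logits of range $D$ in $\widetilde O(D^2)$ samples, or $\widetilde O(D)$ if the means are distinct, with the other parameters fixed (Theorem 5). The same update with on-policy actions can need $\Omega(e^{D})$ samples.

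Section 2 describes the model and Section 3 relates behavior policies to step sizes. Sections 4 and 5 treat global convergence and rates, and Section 6 discusses limitations. Related work and proofs are in Appendices A and B.

## 2 Model Setup

Consider an MDP with finite state space $\mathcal S$, $K\ge2$ actions, rewards in $[0,1]$, discount $\gamma\in[0,1)$, and initial distribution $\rho$. We multiply all values by $1-\gamma$, so that $V^\pi,Q^\pi\in[0,1]$. Write $A^\pi=Q^\pi-V^\pi$, and let $d^\pi_\rho$ be the discounted state distribution.

The actor is $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, and $J(\theta)=\mathbb E_{s\sim\rho}V^{\pi_\theta}(s)$. We write $\pi_t=\pi_{\theta_t}$ and $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. The performance difference lemma [Kakade and Langford, 2002] gives

$$\mathrm{Gap}_t:=J^\star-J(\theta_t)=\frac1{1-\gamma}\sum_{s,a}d^{\pi_t}_\rho(s)\,\pi_t(a\mid s)\,\Delta(s,a).\tag{1}$$

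The *indecision* of the actor at a state, and its average, are

$$u_t(s):=1-\max_a\pi_t(a\mid s),\qquad U_t:=\frac1{|\mathcal S|}\sum_su_t(s).$$

**Observation model** We use the model of Huang et al. [2026], with a return estimate in place of their critic oracle. The behavior policy $\mu_t$ and step size $\alpha_t$ may depend on everything observed before iteration $t$.

- **(O1) On-policy state:** draw $s_t\sim d^{\pi_t}_\rho$ by a geometrically stopped rollout.
- **(O2) Behavior action:** draw $a_t\sim\mu_t(\cdot\mid s_t)$.
- **(O3) Return estimate:** observe a scalar $G_t$.

Our main example is the *Monte Carlo estimate*. Execute $a_t$, continue under $\pi_t$, and stop after each step with probability $1-\gamma$. Let $G_t$ be one plus the last reward. Then $G_t\in[1,2]$, and its conditional mean is $1+Q^{\pi_t}(s_t,a_t)$.

**Assumptions** Let $w_t(s,a)=\pi_t(a\mid s)/\mu_t(a\mid s)$.

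- **(A1) State coverage:** $\rho(s)>0$ for every $s$.
- **(A2) Returns:** $|G_t|\le G_{\max}$. Given the past and $(s_t,a_t)=(s,a)$, the mean of $G_t$ is $\hat Q_t(s,a)$ plus a term independent of $a$, where $\|\hat Q_t-Q^{\pi_t}\|_\infty\le\xi$. Under the same conditioning, $\mathbb P(G_t\ge g_0)\ge p_0$ for constants $g_0,p_0>0$.
- **(A3) Bounded updates:** there are positive constants $\eta,W,B_0$ such that, for all $t,s,a$,
$$\alpha_t\ge\eta,\qquad w_t(s,a)\le W,\qquad\alpha_t\,w_t(s,a)\,(1-\pi_t(a\mid s))\le B_0.$$

The Monte Carlo estimate satisfies (A2) with $\xi=0$. An approximate critic satisfies it after a constant is added. None of the constants in (A3) has to be small.

## 3 Larger Steps via Behavior Policy Optimization

**Policy gradient estimator** The score of action $a$ in the logits of state $s$ is $e_a-\pi_t(\cdot\mid s)$, where $e_a$ is the $a$-th unit vector. Its sup norm is $1-\pi_t(a\mid s)$. Assumption (A3) therefore allows large steps when the unlikely actions have small importance weights.

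We say that a behavior sequence has *order* $\beta\in[0,1]$ if there is a constant $W\ge1$ with

$$w_t(s,a)\le W\left(\frac{u_t(s)}{1-\pi_t(a\mid s)}\right)^{\beta}\qquad\text{for all }t,s,a.\tag{2}$$

**Lemma 1** (Orders of behavior policies)**.**

*(i) On-policy sampling has order $0$.*

*(ii) Sampling at temperature $\tau\ge1$, that is, $\mu_t\propto\pi_t^{1/\tau}$, has order $1-1/\tau$.*

*(iii) The proposal*

$$\mu_t(a\mid s)\propto\pi_t(a\mid s)\,\|\nabla_\theta\log\pi_t(a\mid s)\|_2\,c_t(s,a),\qquad 0<c_{\min}\le c_t\le c_{\max},\tag{3}$$

*has order $1$, with $W=2\sqrt2\,c_{\max}/c_{\min}$.*

*(iv) If the behavior has order $\beta$, then for every $\eta>0$ the step sizes $\alpha_t=\eta U_t^{-\beta}$ satisfy (A3).*

The variance-optimal proposal is (3) with $c_t(s,a)^2$ equal to the conditional second moment of $G_t$. This is Lemma 1 of Huang et al. [2026] applied to a noisy return. For the Monte Carlo estimate, this $c_t$ lies in $[1,2]$. The choice $c_t\equiv1$ has the same order and uses only the actor's probabilities.

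Mixing with the actor at a fixed weight below one preserves the order. Uniform sampling also has order $1$, but with $W=K$ in place of an absolute constant.

**Algorithm 1** Softmax policy gradient with an action-level behavior policy

**Require:** Initial logits $\theta_0$; behavior rule $\mu_t$; step-size rule $\alpha_t$.

1: **for** $t=0,1,2,\dots$ **do**

2: **Phase 1 (State sampling):** Draw $s_t\sim d^{\pi_t}_\rho$.

3: **Phase 2 (Action sampling):** Draw $a_t\sim\mu_t(\cdot\mid s_t)$ and observe $G_t$.

4: **Phase 3 (Update):** Leave the other states unchanged and set

$$\theta_{t+1}(s_t,\cdot)=\theta_t(s_t,\cdot)+\alpha_t\,w_t(s_t,a_t)\,G_t\,\big(e_{a_t}-\pi_t(\cdot\mid s_t)\big).$$

5: **end for**

When $\xi=0$, the expected update is $\alpha_t(1-\gamma)\nabla J(\theta_t)$ for every behavior policy.

## 4 Global Convergence under Bounded Updates

Let $\Delta_0$ be the smallest nonzero value of $|A^\pi(s,a)|$ over deterministic policies $\pi$ and pairs $(s,a)$. If there is no nonzero value, every policy is optimal and we set $\Delta_0=1$. Define the cumulative step size

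$$T_N:=1+\sum_{t<N}\alpha_t\ \ge\ \eta N.$$

In almost sure statements, the constants in $O(\cdot)$ may depend on the sample path.

**Theorem 2** (Global convergence)**.** *Suppose (A1)–(A3) hold with $\xi\le\Delta_0/8$. There is a deterministic $\kappa>0$ such that, from every $\theta_0$, Algorithm 1 satisfies*

$$\mathrm{Gap}_N=O(T_N^{-\kappa})\qquad\text{almost surely.}$$

*If in addition $\xi=0$ and the optimal policy is unique, then $\mathrm{Gap}_N=T_N^{-1+o(1)}$ almost surely.*

The second claim matches, in the exponent, the $1/T$ law of exact policy gradient. As long as the updates are bounded, sampling noise costs nothing in that exponent.

Since the updates may be large, the proof cannot use $J$ as a Lyapunov function. It shows instead that from any configuration, with probability bounded below, the iterates follow a complete run of policy improvement and then stay near the optimum. Each stage of that run can take arbitrarily long. The main step is a potential that keeps worse actions from returning during the wait, even while the leading logit falls.

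The first claim uses (O1) only through the bound $d^{\pi_t}_\rho(s)\ge(1-\gamma)\rho(s)$. It therefore also holds for any off-policy state distribution that is uniformly bounded below, with no density-ratio correction.

## 5 Convergence Rates under Different Behavior Policies

Combining Theorem 2 with the step sizes of Lemma 1 gives rates in the number of rollouts.

**Theorem 3** (Rates)**.** *Suppose (A1) and (A2) hold with $\xi=0$. Let the behavior have order $\beta$, and let $\alpha_t=\eta U_t^{-\beta}$. For every $\eta>0$ and every $\theta_0$, the following hold almost surely.*

*(a) If $\beta<1$ and the optimal policy is unique, then $\mathrm{Gap}_N=N^{-1/(1-\beta)+o(1)}$.*

*(b) If $\beta=1$ and the optimal policy $\pi^\star$ is unique, then $\mathrm{Gap}_N=e^{-\lambda N+o(N)}$, where*

$$\lambda=\eta\,|\mathcal S|\,K\left(\sum_s\sum_{a\ne\pi^\star(s)}\frac1{d^{\pi^\star}_\rho(s)\,\Delta(s,a)}\right)^{-1}.\tag{4}$$

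*If $\xi=0$ is relaxed to $\xi\le\Delta_0/8$, then $\mathrm{Gap}_N=O(e^{-\lambda'N})$ for some $\lambda'>0$.*

*(c) If $\beta=1$, then without any uniqueness assumption, $\mathrm{Gap}_N=O(e^{-N^{q}})$ for every $q\in(0,1/2)$.*

With a unique optimum, the number of rollouts needed to reach and keep accuracy $\varepsilon$ is thus as follows, almost surely as $\varepsilon\to0$.

| Behavior policy | Step size | Rollouts |
|---|---|---|
| On-policy | $\eta$ | $\varepsilon^{-1+o(1)}$ |
| Temperature $\tau$ | $\eta U_t^{-(1-1/\tau)}$ | $\varepsilon^{-1/\tau+o(1)}$ |
| AL-BPO | $\eta/U_t$ | $(1+o(1))\log(1/\varepsilon)/\lambda$ |

**Can a better optimizer replace a better sampler?** The next result shows that it cannot. A *learner* is any rule that maps all past observations to an actor $\pi_t$ and a behavior $\mu_t$, and collects one Monte Carlo rollout per iteration.

**Proposition 4** (Limits of on-policy and tempered sampling)**.** *Let $\mathcal M$ and $\mathcal M'$ satisfy (A1) and differ only in the mean of a Bernoulli reward at one pair $(s,b)$, with both means in $(0,1)$. Suppose that at $s$, action $b$ is suboptimal in $\mathcal M$ and uniquely optimal in $\mathcal M'$. Consider a learner with $\mu_t(b\mid s)\le C\pi_t(b\mid s)^{1/\tau}$ for some constants $C$ and $\tau\ge1$. If $\mathrm{Gap}_t\to0$ almost surely in $\mathcal M'$, then*

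$$\sum_t\mathrm{Gap}_t^{1/\tau}=\infty\qquad\text{almost surely in }\mathcal M.$$

In particular, for every $\epsilon>0$, the event $\mathrm{Gap}_N=O(N^{-\tau-\epsilon})$ has probability zero in $\mathcal M$. This covers any baseline, momentum, or preconditioner.

**When does the linear phase begin?** The exponent (4) describes sample paths after a random burn-in. For one-step problems we can bound that burn-in.

Consider a single state with $\gamma=0$ and mean rewards $r_1>r_2\ge\dots\ge r_K$. Put

$$\Delta=r_1-r_2,\qquad\Delta'=\min_{a\ne b}|r_a-r_b|,\qquad D=\log\frac{\max_a\pi_0(a)}{\min_a\pi_0(a)}.$$

**Theorem 5** (Finite-time bound for one-step problems)**.** *Run Algorithm 1 with the Monte Carlo estimate, a behavior of order $1$, and $\alpha_t=\eta/U_t$ for any $\eta>0$. Let $\delta\in(0,1)$, let $n\ge1$ be an integer, and put $\Lambda=\log(4Kn/\delta)$. There is a constant $C$, depending only on $W$, such that the following holds. Suppose that*

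$$n\ge CK^3\Lambda\Big(\frac{D+\Lambda}\eta+\frac\Lambda\Delta\Big)^2,\qquad\text{or that}\quad\Delta'>0\ \text{ and }\ n\ge\frac{CK^2}{\Delta'}\Big(\frac{D+\Lambda}\eta+\frac\Lambda{\Delta'}\Big).$$

*Then, with probability at least $1-\delta$,*

$$1-\pi_t(1)\le e^{-\eta\Delta(t-n)/4}\qquad\text{for all }t\ge n.$$

For distinct means, taking $\delta=e^{-cn}$ with small $c>0$ shows that $\mathbb E\,\mathrm{Gap}_N$ also decays exponentially.

The dependence on $D$ gives a second separation. Take two actions with $\pi_0(1)\le e^{-D}$, and sample on-policy with any positive step sizes. Each draw of action $2$ lowers $\pi_t(1)$. Hence action $1$ is never tried in the first $N$ iterations with probability at least $1-Ne^{-D}$.

## 6 Limitations and open questions

Our guarantees are for tabular policies and assume state coverage. Shared parameters, as in language models, break the structure that the proofs use. The positivity condition in (A2) is met by a constant shift, but it excludes some baselines.

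For $\gamma>0$ we show that the burn-in is finite and do not bound it. Exact softmax PG with a constant step size can take exponential time [Li et al., 2023], so a polynomial bound may require further changes to the algorithm. We also leave open whether the expected gap decays exponentially in generic discounted MDPs. The paper contains no experiments.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011.

B. Chen and P. Frazier. Dueling bandits with weak regret. *ICML*, 2017.

W. Chung, V. Thomas, M. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.

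R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

J. Hanna, Y. Chandak, P. Thomas, M. White, P. Stone, and S. Niekum. Data-efficient policy evaluation through behavior policy search. *JMLR*, 2024.

J. Huang, Q. Bai, and Z. Zhou. Variance-reduced post-training via action-level behavior policy optimization. *NeurIPS*, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021a.

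J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021b.

J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.

J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

J. Mei and I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

M. Papini, G. Manganini, A. M. Metelli, and M. Restelli. Policy gradient with active importance sampling. arXiv:2405.05630, 2024.

S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

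D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

H. P. Young. The evolution of conventions. *Econometrica*, 1993.

## A Related Work

**Behavior policy optimization** Hanna et al. [2024] optimize the behavior policy for evaluation. Papini et al. [2024] do so for trajectory-level gradients, and obtain a better polynomial stationarity rate when the residual variance is negligible. The observation model and the proposal (3) are due to Huang et al. [2026]. These works treat general policy classes. We restrict the class and obtain global optimality and linear rates.

**Softmax policy gradient** For exact gradients, Agarwal et al. [2021] prove global convergence, and Mei et al. [2020, 2021a] prove rates. For on-policy samples, Mei et al. [2023] obtain an $O(1/N)$ rate in bandits. Mei et al. [2024] and Robertson et al. [2025] prove convergence for arbitrary constant step sizes in bandits and finite-horizon MDPs, respectively.

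We borrow two observations from this literature: the logits at each state have a conserved sum, and the noise in a logit is controlled by its action's probability. Discounted MDPs admit no backward induction over stages, and our step sizes are unbounded, so the rest of our argument differs.

Other works accelerate PG by changing the update. Examples are mirror descent with growing steps and accurate value estimates [Xiao, 2022] and gated gradients [Mei and Osband, 2026].

**Off-policy exploration** Chung et al. [2021] show that importance sampling can prevent premature convergence of natural PG in bandits. Separating the explored action from the exploited one is known to allow bounded regret [Avner et al., 2012, Rouyer and Seldin, 2020]. Near a deterministic policy, (3) resembles top-two sampling [Russo, 2016], and the logits move like the scores of the Winner Stays rule [Chen and Frazier, 2017].

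Proposition 4 is a change-of-measure argument in the style of Lai and Robbins [1985], and it parallels the trade-off of Mei et al. [2021b]. Deducing convergence from an improvement path of positive probability is a standard device in learning in games [Young, 1993].

## B Proofs

### B.1 Preliminaries

We drop the indices $t$ and $s$ when they are clear, and write $\pi_a$ for $\pi_t(a\mid s)$. We will use

$$1-\pi_a\ge u,\qquad\pi_a(1-\pi_a)\le u,\qquad u\le\sum_a\pi_a(1-\pi_a)\le2u,\tag{5}$$

together with $1-\pi_a\le\|e_a-\pi\|_2\le\sqrt2(1-\pi_a)$.

*Proof of Lemma 1.* Part (i) is immediate. For (ii), put $\beta=1-1/\tau$. Then $w(a)=\pi_a^\beta\sum_b\pi_b^{1/\tau}\le K\pi_a^\beta$, and $\pi_a\le u/(1-\pi_a)$ by (5). For (iii), the normalizer of (3) is at most $2\sqrt2\,c_{\max}u$, and $w(a)$ is this normalizer divided by $c(a)\|e_a-\pi\|_2$. For (iv), we have $U_t\le1$ and $w\le W$, and

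$$\alpha_tw(a)(1-\pi_a)\le\eta W(u/U_t)^\beta\le\eta W|\mathcal S|.\qquad\square$$

**One-step estimates** Let $X_t=\theta_{t+1}-\theta_t$, and let $\mathbb E_t$ condition on the history before iteration $t$. Put $\nu=(1-\gamma)\min_s\rho(s)$, so that $d^\pi_\rho\ge\nu$. Put $\hat A_t(s,a)=\hat Q_t(s,a)-\sum_b\pi_t(b\mid s)\hat Q_t(s,b)$. Under (A2) and (A3), there is a constant $B$ such that

$$\sum_aX_t(s,a)=0,\qquad|X_t(s,a)|\le B,\qquad\alpha_tu_t(s)\le B,\tag{6}$$

$$\mathbb E_tX_t(s,a)=\alpha_t\,d^{\pi_t}_\rho(s)\,\pi_t(a\mid s)\,\hat A_t(s,a),\tag{7}$$

$$\mathbb E_t|X_t(s,a)|\le B\,\alpha_t\,\pi_t(a\mid s).\tag{8}$$

The last bound in (6) follows by averaging the third inequality of (A3) over $a\sim\mu_t$ and applying (5). In (7) and (8) the importance weight cancels, and (8) uses $\sum_b\pi_b|\mathbf 1\{a=b\}-\pi_a|\le2\pi_a$.

**Martingale estimates** Let $M$ be a square-integrable martingale with predictable variation $\langle M\rangle$. For every $\epsilon>0$, almost surely,

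$$M_t=o\big(\langle M\rangle_t^{1/2+\epsilon}\big)+O(1)\tag{9}$$

[Durrett, 2019, Section 4.5]. Hence, for uniformly bounded $Y_i$ determined by the end of iteration $i$,

$$\sum_{i<t}(Y_i-\mathbb E_iY_i)=o\Big(\sum_{i<t}\mathbb E_i|Y_i|\Big)+O(1)\qquad\text{almost surely.}\tag{10}$$

### B.2 Proof of global convergence

The first lemma says that a logit which is already low can fall only slowly.

**Lemma 6.** *Let $\ell_t\ge0$ be nondecreasing and determined before iteration $t$. Almost surely, for all $(s,a)$,*

$$\theta_t(s,a)\ge-\ell_{t-1}-2B\sum_{i<t}\alpha_i\pi_i(a\mid s)\,\mathbf 1\{\theta_i(s,a)\le-\ell_i\}-O(1).$$

*Proof.* Let $\sigma<t$ be the last time with $\theta_\sigma(s,a)>-\ell_\sigma$. Then $\theta_{\sigma+1}(s,a)\ge-\ell_{t-1}-B$. If there is no such time, start from $\theta_0(s,a)$ instead. Every later move is counted in $\sum_{i<t}|X_i(s,a)|\mathbf 1\{\theta_i(s,a)\le-\ell_i\}$. Apply (8) and (10) to this sum. □

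**Lemma 7** (No action keeps a positive advantage)**.** *Almost surely, there is no pair $(s,g)$ and no $c>0$ such that $\mathbb E_tX_t(s,g)\ge c\,\alpha_t\pi_t(g\mid s)$ for all large $t$.*

*Proof.* Suppose there were, and put $R(t)=\sum_{i<t}\alpha_i\pi_i(g\mid s)$. By (8) and (10),

$$\theta_t(s,g)\ge\tfrac c2R(t)-O(1).$$

In particular, $\theta_t(s,g)\ge-L_0$ for all $t$ and some finite $L_0$.

Lemma 6 holds simultaneously for all constant integer levels $L\ge0$. If $\theta_i(s,a)\le-L$, then $\pi_i(a\mid s)\le e^{L_0-L}\pi_i(g\mid s)$. So for large enough $L$, every action satisfies $\theta_t(s,a)\ge-\frac c{4K}R(t)-O(1)$. The logits at $s$ have a constant sum, so every action also satisfies $\theta_t(s,a)\le\frac c4R(t)+O(1)$.

Taking $a=g$ shows that $R$ is bounded. Then all logits at $s$ are bounded, so $\pi_t(g\mid s)$ is bounded below. Since $\alpha_t\ge\eta$, this forces $R(t)\to\infty$, a contradiction. □

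Let $\mathcal V$ be the finite set of value functions of deterministic policies. For $V\in\mathcal V$, with advantage function $A^V$, call an action *good*, *neutral*, or *bad* at $s$ when $A^V(s,a)$ is positive, zero, or negative. Define

$$m_V(\pi)=\max_s\pi(\text{non-neutral actions}\mid s),\qquad m_0=\frac{(1-\gamma)\Delta_0}8,\qquad\mathcal N_V=\{\pi:m_V(\pi)\le m_0\}.$$

The performance difference lemma gives $\|V^\pi-V\|_\infty\le m_V(\pi)/(1-\gamma)$, and therefore

$$\|A^\pi-A^V\|_\infty\le\frac{2m_V(\pi)}{1-\gamma}.\tag{11}$$

If $\pi_t\in\mathcal N_V$ and $\xi\le\Delta_0/8$, it follows that $\|\hat A_t-A^V\|_\infty\le\Delta_0/2$. With $c=\nu\Delta_0/2$, equation (7) then gives

$$\mathbb E_tX_t(s,a)\ge c\,\alpha_t\pi_t(a\mid s)\ \text{ for good }a,\qquad\mathbb E_tX_t(s,a)\le-c\,\alpha_t\pi_t(a\mid s)\ \text{ for bad }a.\tag{12}$$

In the next two lemmas, probabilities are conditional on the history at a finite stopping time $t_0$. The constants do not depend on $t_0$ or on that history.

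**Lemma 8** (Bad actions stay out)**.** *There is $\varepsilon_0\in(0,m_0]$ with the following property. If $V\in\mathcal V$ and $m_V(\pi_{t_0})\le\varepsilon_0$, then with probability at least $1/2$, every bad action has probability below $m_0/K$ from time $t_0$ up to and including the first exit from $\mathcal N_V$.*

*Proof.* Fix a state, let $E$ be its set of bad actions, and fix $b\in E$. Choose $h\ge0$ with $KBe^{-h}\le c/2$, and define

$$\Phi_b(\theta)=\sum_{a\notin E}(\theta_a-\theta_b+h)_+.$$

Since $\theta_a-\theta_b\le\log(1/\pi_b)$,

$$\Phi_b\le K\big(\log(1/\pi_b)+h\big).\tag{13}$$

*Step 1 (drift).* At time $t$, split the actions outside $E$ into the set $I$ of those with $\theta_a\ge\theta_b-h$ and the set $I'$ of the rest. By convexity and (6),

$$\Phi_b(\theta_{t+1})-\Phi_b(\theta_t)\ \ge\ Y_t:=\sum_{a\in I}(X_a-X_b)=-\sum_{a\in E}X_a-\sum_{a\in I'}X_a-|I|X_b.$$

The last expression no longer involves the moves of the actions in $I$. Every $a\in I'$ has $\pi_a\le e^{-h}\pi_b$. So (6) and (8) give, at all times,

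$$|Y_t|\le2KB,\qquad\mathbb E_t|Y_t|\le3KB\,\alpha_t\pi_t(E).\tag{14}$$

When $\pi_t\in\mathcal N_V$, inequality (12) also gives

$$\mathbb E_tY_t\ge c\,\alpha_t\pi_t(E)-KBe^{-h}\alpha_t\pi_b\ge\tfrac c2\,\alpha_t\pi_t(E).\tag{15}$$

*Step 2 (supermartingale).* Let $\zeta=\min\{1/(2KB),\,c/(12K^2B^2)\}$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E_te^{-\zeta Y_t}\le1$ on $\mathcal N_V$. Thus $e^{-\zeta\Phi_b}$, stopped on exit from $\mathcal N_V$, is a nonnegative supermartingale.

*Step 3 (maximal inequality).* At time $t_0$ some neutral action has probability at least $1/(2K)$, so $\Phi_b\ge\log(1/(2K\varepsilon_0))$. If $\pi_b\ge m_0/K$ at a later time, then $\Phi_b\le\bar\Phi:=K(\log(K/m_0)+h)$ by (13). The probability that this happens by the exit time is at most $(2K\varepsilon_0)^\zeta e^{\zeta\bar\Phi}$. Choose $\varepsilon_0$ so that this is at most $1/(2K|\mathcal S|)$, and take a union bound over states and bad actions. □

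**Lemma 9** (Steering)**.** *There are constants $n_1$ and $p_1>0$ with the following property. Let $\pi'$ be a deterministic policy with $\pi_{t_0}(\pi'(s)\mid s)\ge m_0/K$ for every $s$. With probability at least $p_1$, some $t\in[t_0,t_0+n_1]$ has $m_{V^{\pi'}}(\pi_t)\le\varepsilon_0$.*

*Proof.* Put $m=m_0/K$. Consider a state $s$ where $a=\pi'(s)$ has probability in $[m,1-\varepsilon_0]$. With probability at least $\nu(m/W)p_0$, the next iteration samples $(s,a)$ and has $G_t\ge g_0$. Then each difference $\theta_a-\theta_b$ with $b\ne a$ grows by

$$\alpha_tw(a)G_t(1-\pi_a+\pi_b)\ge\eta\,m\,g_0\,\varepsilon_0,$$

where we used $w(a)\ge\pi_a$. The log-odds of $a$ grow by at least the same amount, and no other state changes.

A bounded number of such iterations, taken state by state, gives $\pi_t(\pi'(s)\mid s)\ge1-\varepsilon_0$ everywhere. The action $\pi'(s)$ is neutral for $V^{\pi'}$, which proves the claim. □

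*Proof of Theorem 2.*

*Step 1 (absorption).* We show that almost surely $\pi_t\in\mathcal N_{V^\star}$ for all large $t$. Call this event $\mathcal E$.

Start at any time. By Lemma 9, applied to a policy that takes a most likely action at every state, with probability at least $p_1$ we reach $m_V\le\varepsilon_0$ for some $V\in\mathcal V$. The event of Lemma 8 then holds with probability at least $1/2$. On that event there are two cases.

- If $V=V^\star$, there are no good actions, so the process never leaves $\mathcal N_{V^\star}$.
- If $V\ne V^\star$, there is a good action. By (12) and Lemma 7, the process leaves $\mathcal N_V$ in finite time. At the exit, some non-neutral action has probability above $m_0/K$, and it must be good.

In the second case, let $\pi'$ take this good action at its state and a most likely action elsewhere. All these actions have probability at least $m_0/K$, so none is bad. By the performance difference lemma, $V^{\pi'}\ge V$ and $V^{\pi'}\ne V$. We apply Lemma 9 to $\pi'$ and repeat.

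There are at most $|\mathcal V|$ rounds. So the conditional probability of $\mathcal E$, given the history at any time, is at least $(p_1/2)^{|\mathcal V|}$. By Lévy's zero-one law these conditional probabilities converge to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$.

*Step 2 (decay in $T$).* From now on, bad means suboptimal. Fix a state $s$ with a nonempty bad set $E$, and put

$$R_s(t)=\sum_{i<t}\alpha_i\pi_i(E\mid s).$$

For $b\in E$, inequalities (10), (14) and (15) give $\Phi_b(\theta_t)\ge\frac c4R_s(t)-O(1)$. By (13), with $c_1=c/(4K)$,

$$\log\pi_t(E\mid s)\le-c_1R_s(t)+O(1).\tag{16}$$

For a bound in the other direction, (8) and (10) give $\ell_t:=\max_{i\le t}|\theta_i(s,b)|\le2BR_s(t)+O(1)$. An action whose logit is at most $-\ell_i$ at time $i$ is then no more likely than $b$. So by Lemma 6, all logits at $s$ are at least $-4BR_s(t)-O(1)$. Their sum is constant, so they are at most $4KBR_s(t)+O(1)$. With $c_2=6KB$,

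$$\log\pi_t(E\mid s)\ge-c_2R_s(t)-O(1).\tag{17}$$

In $\mathcal N_{V^\star}$ we have $\pi_t(E\mid s)\le u_t(s)$: either a most likely action lies outside $E$, or $u_t(s)\ge1-m_0$. By (6), the increments of $R_s$ are eventually at most $B$. Therefore, for each $k>0$ and all large $t$,

$$k\ \le\ \frac{e^{kR_s(t+1)}-e^{kR_s(t)}}{\alpha_t\,\pi_t(E\mid s)\,e^{kR_s(t)}}\ \le\ ke^{kB}.\tag{18}$$

Summing the increments of $e^{kR_s}$ with $k=c_1$ and with $k=c_2$, and using (16) and (17), gives

$$\frac{\log T_t}{c_2}-O(1)\le R_s(t)\le\frac{\log T_t}{c_1}+O(1).\tag{19}$$

Now (1), (16) and (19) prove the first claim with $\kappa=c_1/c_2$.

*Step 3 (the suboptimal logits equalize).* Assume that $\xi=0$ and that $\pi^\star$ is unique. Then $\pi_t\to\pi^\star$. Fix $s$, and write $d^\star=d^{\pi^\star}_\rho(s)$ and $R=R_s$. By (19), $R(t)\to\infty$. For each bad $a$, define the nondecreasing sequence

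$$x_a(t)=\Delta(s,a)\sum_{i<t}\alpha_i\pi_i(a\mid s).$$

By (7), (8) and (10),

$$\theta_t(s,a)=-d^\star x_a(t)+o(R(t)).\tag{20}$$

Fix bad actions $a,b$ and $\epsilon>0$. Call a time $i$ *unbalanced* if $x_a(i)>x_b(i)+\epsilon R(i)$. By (20), $\pi_i(a\mid s)/\pi_i(b\mid s)\to0$ along the unbalanced times. So the increments of $x_a$ at those times sum to $o(R(t))$. Looking back from $t$ to the last time that is not unbalanced gives

$$x_a(t)\le x_b(t)+\epsilon R(t)+o(R(t)).$$

Thus all the $x_a$ agree up to $o(R)$. Let $H_s=\sum_{a\ne\pi^\star(s)}1/\Delta(s,a)$. Since $\sum_ax_a/\Delta(s,a)=R$, each $x_a$ equals $R/H_s+o(R)$.

By (20), each suboptimal logit is $-d^\star R/H_s+o(R)$. By the constant sum, the optimal logit is $(K-1)d^\star R/H_s+o(R)$. Hence

$$\log u_t(s)=-(\lambda_s+o(1))R_s(t),\qquad\lambda_s:=Kd^{\pi^\star}_\rho(s)/H_s.$$

*Step 4 (sharp exponent).* For large $t$ we have $\pi_t(E\mid s)=u_t(s)$. By (18), the increments of $e^{kR_s}$ are eventually below $\alpha_t$ when $0<k<\lambda_s$, and eventually above $\alpha_t$ when $k>\lambda_s$. Therefore

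$$\lambda_sR_s(t)=(1+o(1))\log T_t,\qquad u_t(s)=T_t^{-1+o(1)}.\tag{21}$$

By (1), $\mathrm{Gap}_t$ is eventually within constant factors of $U_t$. This proves the second claim. □

### B.3 Proofs of the rates

*Proof of Theorem 3.* Assumption (A3) holds by Lemma 1.

*Part (a).* By (21), $T_{t+1}-T_t=\eta U_t^{-\beta}=T_t^{\beta+o(1)}$. Since $\beta<1$, we have $T_{t+1}/T_t\to1$. So for $k>0$,

$$T_{t+1}^k-T_t^k=T_t^{k-1+\beta+o(1)}.$$

This tends to $0$ if $k<1-\beta$ and to $\infty$ if $k>1-\beta$. Hence $T_N=N^{1/(1-\beta)+o(1)}$, and Theorem 2 applies.

*Part (b).* Eventually the suboptimal mass at each state equals $u_t(s)$, and $\alpha_t\sum_su_t(s)=\eta|\mathcal S|$. Thus

$$\sum_sR_s(N)=\eta|\mathcal S|N+O(1).$$

If $\xi=0$, then (21) gives $\log T_N=(1+o(1))\,\eta|\mathcal S|N/\sum_s\lambda_s^{-1}=(\lambda+o(1))N$. If only $\xi\le\Delta_0/8$, then (19) gives $\log T_N\ge c_1\eta N-O(1)$. In both cases Theorem 2 completes the proof.

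*Part (c).* Put $\Theta_t=1+\log T_t$. We show that the noise forces $\Theta_t$ to grow.

*Step 1 (range of the logits).* Apply Lemma 6 with $\ell_i=2\log T_{i+1}$. The mean logit at each state is constant, so $\pi_i(a\mid s)=O(e^{\theta_i(s,a)})$. Also $\sum_i\alpha_i/T_{i+1}^2\le1$. Hence all logits are at least $-2\log T_t-O(1)$, and the constant sum gives $\|\theta_t\|_2=O(\Theta_t)$.

*Step 2 (total drift).* By (7) and (11), $\|\mathbb E_iX_i\|_2=O(\alpha_im_{V^\star}(\pi_i))$. By (19), $\sum_{i<t}\|\mathbb E_iX_i\|_2=O(\Theta_t)$.

*Step 3 (noise).* By (A2) and (5),

$$\mathbb E_i\|X_i\|_2\ge\alpha_i\,\nu p_0g_0\sum_su_i(s)=\eta|\mathcal S|\,\nu p_0g_0.$$

By Jensen's inequality and (10), $\sum_{i<t}\|X_i\|_2^2\ge c't$ for some $c'>0$ and all large $t$. On the other hand,

$$\sum_{i<t}\|X_i\|_2^2=\|\theta_t\|_2^2-\|\theta_0\|_2^2-2\sum_{i<t}\langle\theta_i,\mathbb E_iX_i\rangle-2\sum_{i<t}\langle\theta_i,X_i-\mathbb E_iX_i\rangle.$$

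The last sum is a martingale with predictable variation $O(t\Theta_t^2)$. By (9) and Steps 1 and 2, for every $\epsilon>0$,

$$c't\le O(\Theta_t^2)+O\big((t\Theta_t^2)^{1/2+\epsilon}\big).$$

Hence $\Theta_t\ge t^{q'}$ eventually, for every $q'<1/2$. Take $q'>q$ and apply Theorem 2. □

*Proof of Proposition 4.* Suppose that $\sum_t\mathrm{Gap}_t^{1/\tau}<\infty$ with positive probability in $\mathcal M$. By (1), $\sum_t\pi_t(b\mid s)^{1/\tau}<\infty$ on this event.

Iteration $t$ executes $(s,b)$ with conditional probability at most $\mu_t(b\mid s)+2\pi_t(b\mid s)/(1-\gamma)$, which is then summable. By the conditional Borel–Cantelli lemma, $(s,b)$ is executed only finitely often. So for some $n$, the following event has positive probability in $\mathcal M$: the pair $(s,b)$ is executed at most $n$ times, and $\pi_t(b\mid s)\to0$.

Generate the successive rewards of $(s,b)$ in advance. The event is determined by the first $n$ of them and by randomness whose law is the same in both MDPs. The two laws of those $n$ rewards are equivalent, so the event also has positive probability in $\mathcal M'$. There $b$ is uniquely optimal at $s$, so (1) contradicts $\mathrm{Gap}_t\to0$. □

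*Proof of Theorem 5.* Center the logits so that $\sum_a\theta_t(a)=0$. Then $|\theta_0(a)|\le D$. Write $A_a=r_a-\sum_b\pi_br_b$. From (2), (5) and $G_t\in[1,2]$,

$$\|X\|_\infty\le2\eta W,\quad\|X\|_1\le4\eta W,\quad\mathbb E_tX_a=\frac{\eta\pi_aA_a}u,\quad\mathbb E_t|X_a|\le\frac{4\eta\pi_a(1-\pi_a)}u,\quad\mathbb E_t\|X\|_2\ge\eta.$$

Define

$$\zeta=\frac\Delta{32\eta W^2},\qquad F=\frac\Lambda\zeta,\qquad L=F+\log(3K),\qquad\Gamma=D+F+L+6\eta W+2\Lambda.$$

Then $\Gamma=O(D+\Lambda+\eta\Lambda/\Delta)$, with a constant depending only on $W$. Let $\sigma$ be the first time at which $\theta(1)-\theta(a)\ge L$ for all $a\ne1$.

*Step 1 (the best logit does not sink).* We have $A_1\ge\Delta(1-\pi_1)$ and $\mathbb E_tX_1^2\le8\eta^2W\pi_1(1-\pi_1)/u$. So $\zeta\,\mathbb E_tX_1^2\le\mathbb E_tX_1$. Since also $\zeta|X_1|\le1$, the process $e^{-\zeta\theta_t(1)}$ is a supermartingale. With probability at least $1-e^{-\Lambda}$, $\theta_t(1)\ge-D-F$ for all $t$.

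*Step 2 (no logit sinks before $\sigma$).* For $t<\sigma$, two actions have logits at least $\theta_t(1)-L$, so $u\ge\pi_1e^{-L}$. If also $\theta_t(1)\ge-D-F$, then

$$\mathbb E_te^{-\theta_{t+1}(a)}-e^{-\theta_t(a)}\le e^{-\theta_t(a)}\,e^{2\eta W}\,\frac{4\eta\pi_a}u\le z:=e^{\Gamma-2\Lambda}.$$

So $e^{-\theta_t(a)}+(n-t)z$, stopped when either condition fails, is a nonnegative supermartingale for $t\le n$. It starts at most at $(n+1)z\le e^{\Gamma-\Lambda}$. Hence, outside an event of probability $Ke^{-\Lambda}$ and the exceptional event of Step 1, the iterates up to time $\min(n,\sigma)$ lie in

$$\mathcal R=\Big\{\theta:\ \sum_a\theta(a)=0,\ \min_a\theta(a)\ge-\Gamma\Big\}.$$

*Step 3 (the process leaves $\mathcal R$).* Let $\Psi(\theta)=\sum_{j<K}\sum_{a\le j}\theta(a)$. Each inner sum has nonnegative drift,

$$b_j:=\mathbb E_t\sum_{a\le j}X_a=\frac\eta u\sum_{a\le j<a'}\pi_a\pi_{a'}(r_a-r_{a'})\ge0.$$

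On $\mathcal R$ we have $\|\theta\|_1\le2K\Gamma$ and $|\Psi|\le K^2\Gamma$.

Suppose the first condition on $n$ holds. Summation by parts gives, on $\mathcal R$,

$$\langle\theta,\mathbb E_tX\rangle=\sum_{j<K}\big(\theta(j)-\theta(j+1)\big)b_j\ge-2K\Gamma\sum_jb_j.$$

Therefore $\|\theta\|_2^2+4K\Gamma\,\Psi(\theta)$ has drift at least $\mathbb E_t\|X\|_2^2\ge\eta^2$ on $\mathcal R$. Within one step of $\mathcal R$ all logits are at least $-2\Gamma$, so this function varies there by at most $24K^3\Gamma^2$. By optional stopping, the expected exit time from any point of $\mathcal R$ is at most $24K^3\Gamma^2/\eta^2$. Markov's inequality on consecutive blocks shows that the process stays in $\mathcal R$ for $n$ steps with probability at most $e^{-\Lambda}$.

Suppose instead that the second condition holds. By (5), the drift of $\Psi$ is at least

$$\frac{\eta\Delta'}u\sum_{a<a'}\pi_a\pi_{a'}\ge\frac{\eta\Delta'}2.$$

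Its increments are at most $4K\eta W$ in absolute value. Staying in $\mathcal R$ for $n$ steps requires $\Psi(\theta_n)-\Psi(\theta_0)\le2K^2\Gamma\le\eta\Delta'n/4$. By Azuma's inequality, this has probability at most $\exp(-n\Delta'^2/(512K^2W^2))\le e^{-\Lambda}$.

Together, Steps 1–3 give $\mathbb P(\sigma>n)\le(K+2)e^{-\Lambda}$.

*Step 4 (linear phase).* While $\pi_1\ge3/4$, we have $u=1-\pi_1$. Since $A_a\le A_1$, each $a\ne1$ then satisfies

$$\mathbb E_t(X_1-X_a)\ge\frac{\eta(\pi_1-\pi_a)A_1}u\ge\frac{\eta\Delta}2.$$

Also $|X_1-X_a|\le4\eta W$, so Hoeffding's lemma gives $\mathbb E_te^{-\zeta(X_1-X_a-\eta\Delta/4)}\le1$.

Apply the maximal inequality from time $\sigma$. With probability at least $1-Ke^{-\Lambda}$, for all $a\ne1$,

$$\theta_t(1)-\theta_t(a)\ge\log(3K)+\eta\Delta(t-\sigma)/4,$$

up to and including the first later time at which $\pi_t(1)<3/4$. These inequalities imply $\pi_t(1)\ge3/4$, so that time never comes. They also imply $1-\pi_t(1)\le e^{-\eta\Delta(t-\sigma)/4}$.

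The total failure probability is at most $(2K+2)e^{-\Lambda}\le\delta$. □
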